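\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\SC}{\mathsf N}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\VC}{VC}

\title{Robustness, Privacy, and Sample Complexity:\\ An Exponential Separation and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
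Adversarially trained models are observed to leak more about their training data than ordinary models. We prove that robustness itself can force this loss, for every algorithm, in the distribution-free PAC model. We construct a class of classifiers on $d$-pixel images that is learnable with differential privacy from $\mathcal O(\log d)$ examples and with $L_2$ robustness from $\mathcal O(\log d)$ examples. Any learner that is both private and robust needs $\Omega(\sqrt d)$ examples. The bound covers improper learners and approximate privacy, and the class carries no margin promise. An exponential gap also occurs for $L_\infty$ perturbations of one gray level. In the other direction, every private learner can be made robust to any finite attack $U$ at a multiplicative cost of $\widetilde{\mathcal O}(\sqrt{\log|U|})$ in sample size. The worst-case price of robustness in private learning on $d$-pixel images is therefore $\sqrt d$, up to logarithmic factors. Without privacy, the corresponding price is known to be constant.
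\end{abstract}

\textbf{Keywords:} adversarial robustness, differential privacy, sample complexity, membership inference.

\section{Introduction}

Adversarial training \cite{madry} asks a classifier to be correct on every allowed perturbation of its input. If $U(x)$ is the set of perturbations of $x$, the objective is
\[
\min_f\ \frac1N\sum_{i=1}^N\ \max_{x'\in U(x_i)}\mathbf 1[f(x')\ne y_i].
\]
Models trained in this way are more exposed to membership inference \cite{song}. He, Fu, Wang and Tao \cite{he} proposed a quantitative explanation. Assuming that mini-batch noise is Laplacian, they obtained a privacy bound for adversarial training that exceeds the bound for ordinary training by a factor they call the \emph{robustified intensity}. This compares two upper bounds for one optimizer. It leaves open whether a better algorithm could avoid the loss, and how large the unavoidable factor is.

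There is reason to hope that the factor is a constant. Without privacy, robust learning needs a number of examples that is only linear in the VC dimension, whatever the attack \cite{bagging,hs}. We show that privacy changes the answer.
\begin{quote}
\emph{A class can be easy to learn privately and easy to learn robustly, yet exponentially harder to learn in both ways at once. The worst-case cost is about the square root of the number of bits that the attacker controls.}
\end{quote}

\emph{How should the strength of an attack be measured?} A statement about all algorithms cannot refer to the gradients of one of them. We use the \emph{attack entropy} $\Lambda(U)$, the logarithm of the size of the largest perturbation set. On images with $d$ pixels it is $\mathcal O(d)$.

Our main result is the separation (Theorem \ref{thm:main}). For an $L_2$ attack of radius at most $\sqrt d$, we give a class whose private and robust sample complexities are each $\mathcal O(\log d)$, while the two requirements together cost $\Omega(\sqrt d)$ examples. At logarithmic sample sizes, every robust learner for this class is exposed to an explicit membership test (Theorem \ref{thm:mi}). The class is \emph{total}: each hypothesis labels every input, and the private learner succeeds on every realizable distribution. Totality is the main difficulty, and we obtain it from a subcritical branching process.

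We then give a private form of adversarial training that uses any private learner as a black box. It multiplies the sample size by $\widetilde{\mathcal O}(\sqrt{\Lambda(U)})$ (Theorem \ref{thm:upper}). The separation shows that this factor is optimal up to logarithms.

Section \ref{sec:background} discusses earlier work, and Section \ref{sec:notations} fixes the model. Section \ref{sec:measure} defines attack entropy and the price of robustness. Sections \ref{sec:privacy} and \ref{sec:generalization} state the lower and upper bounds. All proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\textbf{Privacy preservation.} Private PAC learning was introduced in \cite{klnrs}. A total binary class is learnable with approximate privacy exactly when its Littlestone dimension is finite \cite{ablmm}. Nearly linearly many examples in that dimension suffice \cite{my}, and that many can be necessary even at VC dimension two \cite{st}. These results concern ordinary risk.

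\textbf{Generalization-robustness relationship.} Montasser, Hanneke and Srebro \cite{mhs19} proved that VC classes are robustly learnable by improper rules. Montasser \cite{bagging} and Hanneke and Shaeiri \cite{hs} reduced the dependence on the VC dimension from exponential to linear. Our separation shows that these theorems have no private counterpart: the private robust sample complexity of a class is not bounded by any polynomial in its private sample complexity.

\textbf{Robustness-privacy relationship.} The closest work is that of Ghazi, Kumar, Manurangsi and Nguyen \cite{gkmn}, who asked whether privacy and robustness together are harder than either alone. For large-margin halfspaces they proved a lower bound of order $d$ under pure privacy, and of order $\sqrt d$ for proper learners under approximate privacy. Their separation relies on a margin promise, so it concerns a partial class in the sense of \cite{ahhm}. Without the promise, halfspaces already need order $d$ examples. We know of no earlier superpolynomial separation for total classes under approximate privacy.

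\textbf{Techniques.} The last step of our lower bound is a fingerprinting argument \cite{tardos,buv,dssuv}, written with score functions as in \cite{cwz}. Our private learner adapts the choosing mechanism of \cite{bns} and the use of prefixes in \cite{bnsv}. Branching filters \cite{cp} and coordinate sampling \cite{im} are familiar from similarity search. The upper bound combines the multiplicative-weights method of \cite{fms} (see also \cite{mhs20}) with the accounting of private boosting \cite{drv,bcs}, and its proof is short. The main new ingredient is the class itself.

\section{Notations}
\label{sec:notations}

Let $\cX$ be a finite input space and $\cH\subseteq\{\pm1\}^{\cX}$. An \emph{attack} $U$ assigns a nonempty set $U(x)\subseteq\cX$ to each $x$. The robust risk of $f:\cX\to\{\pm1\}$ is
\[
\cR_U(f;\cD)=\Prob_{(x,y)\sim\cD}\big[f(x')\ne y\text{ for some }x'\in U(x)\big],
\]
and $\hat\cR_U(f;S)$ is its empirical version on a sample $S$. The distribution $\cD$ is \emph{$U$-realizable} if $\cR_U(h;\cD)=0$ for some $h\in\cH$.

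An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
\[
\Prob[\mathcal A(S)\in E]\le e^\varepsilon\,\Prob[\mathcal A(S')\in E]+\delta
\]
for every event $E$ and all samples $S,S'$ that differ in one example.

Let $\SC_U(\cH;\alpha,\varepsilon,\delta)$ be the least $N\ge1$ for which some $(\varepsilon,\delta)$-private algorithm satisfies $\E\,\cR_U(\mathcal A(S);\cD)\le\alpha$ for every $U$-realizable $\cD$, where $S\sim\cD^N$. Its output may be any function on $\cX$. For $U(x)=\{x\}$ we drop the subscript, so $\SC$ is the ordinary private sample complexity.

Logarithms are natural. The letters $c,C$ denote positive universal constants, which may change between occurrences.

\section{Measurement of robustness}
\label{sec:measure}

\begin{definition}[Attack entropy]
The entropy of an attack is $\Lambda(U)=\max\{1,\ \max_x\log|U(x)|\}$.
\end{definition}

Every attack on the image space $\{0,\dots,255\}^d$ has $\Lambda(U)\le6d$.

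\begin{definition}[Price of robustness]
\label{def:price}
For $0<\delta\le1/1200$, the price of robustness of $(\cH,U)$ is
\[
\mathcal P_\delta(\cH,U)=\frac{\SC_U(\cH;\ 1/100,\ 1,\ \delta)}{\SC(\cH;\ 1/1200,\ 1,\ \delta/\Lambda(U))}.
\]
\end{definition}

\begin{remark}
The price plays the role of the robustified intensity of \cite{he}, but it compares the best algorithms for the two tasks. The stricter parameters in the denominator are those required by our reduction. They make a lower bound on the price stronger.
\end{remark}

\section{Privacy-robustness trade-off}
\label{sec:privacy}

Fix a sufficiently large integer $k$ and let $\cX=\{0,\dots,255\}^d$. We consider two attacks of the form $U(x)=\{x'\in\cX:\|x'-x\|\le\rho\}$:
\begin{itemize}
\item the \emph{$L_2$ setting}, with $d\ge42k$ and $\rho=\sqrt{29.4\,k}$;
\item the \emph{$L_\infty$ setting}, with $d\ge k^{68}$ and $\rho=1$.
\end{itemize}

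\subsection{An exponential separation}

\begin{theorem}[Privacy-robustness separation]
\label{thm:main}
In either setting, for every integer $1\le m\le2^k$ there is a class $\cH\subseteq\{\pm1\}^{\cX}$ with the following properties.
\begin{enumerate}
\item[(a)] $\VC(\cH)\le Cm\log k$. Without privacy, $Cm\log k$ examples suffice for expected robust risk $1/100$.
\item[(b)] For all $\alpha,\varepsilon,\delta\in(0,1]$,
\[
\SC(\cH;\alpha,\varepsilon,\delta)\le\frac{Cm}{\alpha\varepsilon}\log\frac{mk}{\alpha\varepsilon\delta},
\]
and a proper learner attains this bound.
\item[(c)] For all $0<\alpha\le1/100$ and $\varepsilon,\delta\ge0$,
\[
\SC_U(\cH;\alpha,\varepsilon,\delta)\ge\frac{c\,mk}{\alpha\big((e^\varepsilon-1)\sqrt k+\delta k+1\big)}.
\]
\end{enumerate}
\end{theorem}

Taking $m=1$ and the largest admissible $k$ gives the following.

\begin{corollary}
\label{cor:exp}
Let $\alpha=1/100$, $\varepsilon=1$ and $\delta=d^{-a}$ for any fixed $a\ge1$. For all large $d$, there is a class that is privately learnable and robustly learnable from $\mathcal O(\log d)$ examples, but needs $\Omega(\sqrt d)$ examples to be learned privately and $L_2$-robustly. For the $L_\infty$ attack of radius one, the same holds with $d^{\Omega(1)}$ in place of $\sqrt d$.
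\end{corollary}

\subsection{Is the leakage visible to membership inference?}

The privacy failure already occurs on i.i.d.\ data, and one test detects it for every learner.

\begin{theorem}[Robustness forces membership leakage]
\label{thm:mi}
Let $\cH$ be the class of Theorem \ref{thm:main} and let $N\le cmk$. There are a random $U$-realizable distribution $\cD$ and a test, which sees $\cD$, a classifier and one example, with the following property. Take any learner that uses $N$ examples and has expected robust risk at most $1/100$ on all $U$-realizable distributions. Given its output, the test accepts
\begin{itemize}
\item a uniformly chosen training example with probability at least $cm/N$;
\item a fresh example with probability at most $CN^2/(m^2k)$.
\end{itemize}
Both probabilities include the draw of $\cD$.
\end{theorem}

\begin{remark}
For $m=1$ and $N=C\log k$, the two rates are $\Omega(1/\log k)$ and $\mathcal O(\log^2k/k)$. At this sample size the non-robust learner of Theorem \ref{thm:main}(b) can be $(1,1/k)$-private. Against it, any test with the same false-positive rate has true-positive rate $\mathcal O(\log^2k/k)$.
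\end{remark}

\subsection{Proof skeleton}

The hard distribution hides a sign vector $\theta\in\{\pm1\}^k$. Each example encodes a \emph{clue}, which is a copy of $\theta$ with a few coordinates erased. We place the examples so that a positive ball and a negative ball overlap only when their clues are far apart. A classifier cannot be robustly correct on two overlapping balls with opposite labels. There are enough overlaps that a robust classifier reveals a vector correlated with $\theta$. Fingerprinting shows that releasing such a vector privately takes $\Omega(\sqrt k)$ examples.

It remains to label the overlaps. A point shared by the balls of clues $s$ and $s'$ must be positive if $s$ fits $\theta$, and negative if $s'$ fits $\theta$. A total class must also label it when neither fits, and the private learner must learn those labels too. Choosing the clue closer to $\theta$ would give halfspaces in $k$ dimensions with no margin.

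We instead encode $\theta$ as a path in a binary tree whose nodes query random coordinates. A clue allows a subtree of paths, which branches at erased coordinates and typically grows exponentially. For two distant clues, however, the \emph{intersection} of their subtrees is subcritical and has $\mathcal O(k)$ nodes. The place where a path leaves this intersection determines its label. Each unperturbed training point therefore involves only $\mathcal O(k)$ nodes, and private selection among them costs $\mathcal O(\log(k/\delta))$ examples.

\section{Generalization-robustness trade-off under privacy}
\label{sec:generalization}

\subsection{Private adversarial training from any private learner}

Let $\mathcal A$ be a private non-robust learner that uses $M$ examples. Given $S=((x_i,y_i))_{i=1}^N$, put $T=\lceil11\Lambda(U)\rceil$ and do the following for $t=1,\dots,T$.
\begin{enumerate}
\item For each $i$, let $Q_{t,i}$ be the distribution on $U(x_i)$ with
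\[
Q_{t,i}(x')\propto2^{\,\#\{\tau<t\,:\,f_\tau(x')\ne y_i\}}.
\]
\item Draw $M$ independent examples $(x',y_i)$, each with $i$ uniform in $[N]$ and $x'\sim Q_{t,i}$.
\item Run $\mathcal A$ on them to obtain $f_t$.
\end{enumerate}
Output the majority vote of $f_1,\dots,f_T$.

\begin{theorem}[Robust generalization via privacy]
\label{thm:upper}
For every class $\cH$, every attack $U$, and all $0<\delta\le\alpha\le1/12$ and $0<\varepsilon\le1$, this procedure gives
\[
\SC_U(\cH;12\alpha,\varepsilon,\delta)\le\frac{C\sqrt{\Lambda(U)\log(1/\delta)}}{\varepsilon}\ \SC\big(\cH;\alpha,1,\delta/\Lambda(U)\big).
\]
\end{theorem}

As in \cite{he}, generalization is deduced from privacy. No complexity measure of the robust loss or of the majority vote enters the bound.

\subsection{Tightness of the bounds}

\textbf{Dependency on the attack.} Theorems \ref{thm:main} and \ref{thm:upper}, with $m=1$ and $k=\lfloor d/42\rfloor$, give the following.

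\begin{corollary}[Square-root law]
For all large $d$, maximizing over classes and attacks on $\{0,\dots,255\}^d$,
\[
\frac{c\sqrt d}{\log d}\ \le\ \max_{\cH,U}\ \mathcal P_{1/d}(\cH,U)\ \le\ C\sqrt{d\log d}.
\]
The lower bound is attained by an $L_2$ attack.
\end{corollary}

\textbf{Dependency on the other parameters.} Take the $L_2$ setting with $d=42k$. Suppose that $\alpha\le1/100$, $k^{-1/2}\le\varepsilon\le1$ and $0<\delta\le1/k$. The class of Theorem \ref{thm:main} then has
\[
\SC=\widetilde{\mathcal O}\Big(\frac{m}{\alpha\varepsilon}\Big),\qquad \SC_U=\widetilde\Theta\Big(\frac{m\sqrt d}{\alpha\varepsilon}\Big),
\]
where the tilde hides powers of $\log(md/(\alpha\varepsilon\delta))$. Thus the cost of robustness multiplies the cost of privacy, and it cannot be replaced by an additive term.

\section{Proofs}
\label{sec:proofs}

\subsection{Placing the perturbation balls}

A \emph{clue} is a vector $s\in\{-1,0,1\}^k$ with at most $k/20$ zeros. Let $\cC$ be the set of clues, and put
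\[
\agr(s,s')=\#\{j:s_j=s'_j\ne0\}.
\]
To \emph{erase} a coordinate is to set it to zero.

\begin{lemma}
\label{lem:geometry}
In either setting there are distinct inputs $x_\bot$ and $x(r,s,y)$, for $r\in[m]$, $s\in\cC$ and $y\in\{\pm1\}$, whose balls $B_\bot=U(x_\bot)$ and $B(r,s,y)=U(x(r,s,y))$ satisfy the following.
\begin{enumerate}
\item[(G1)] Balls with different indices $r$ are disjoint, and $B_\bot$ is disjoint from all the others.
\item[(G2)] If $w\in B(r,s,+)\cap B(r,s',-)$, then $\agr(s,s')\le0.7k$, and $w$ lies in no other ball of the family.
\item[(G3)] Let $s\in\cC$ and $\theta\in\{\pm1\}^k$ satisfy $\agr(s,\theta)\le0.6k$. Obtain $s'$ by erasing the coordinates of $\theta$ independently, each with probability at least $0.02$. Then
\[
\Prob\big[s'\in\cC\text{ and }B(r,s,+)\cap B(r,s',-)=\emptyset\big]\le1/4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We measure pixel values relative to $128$ and set unused coordinates of all centers to zero. Let $a(s)\in\{0,1\}^{[k]\times\{\pm1\}}$ be the indicator of $\{(j,s_j):s_j\ne0\}$. Then $\langle a(s),a(s')\rangle=\agr(s,s')$.

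\textbf{The $L_2$ setting.} By Hoeffding's inequality, a Hamming ball of radius $3k$ covers at most a fraction $e^{-1.5k}$ of $\{\pm1\}^{12k}$. A greedy choice therefore gives at least $3^k$ words at pairwise Hamming distance at least $3k$. Assign distinct words $\gamma(s)$ to the clues, and distinct words $\gamma_0,\dots,\gamma_m$ to the indices. Define
\begin{align*}
x(r,s,+)&=2\,\big(a(s),\ \mathbf 1-a(s),\ \gamma(s),\ 0,\ 0,\ 2\gamma_r\big),\\
x(r,s,-)&=2\,\big({-a(s)},\ 0,\ 0,\ \mathbf 1-a(s),\ \gamma(s),\ 2\gamma_r\big),
\end{align*}
and $x_\bot=(0,0,0,0,0,4\gamma_0)$. This uses $42k$ coordinates.

Two centers $x,x'$ with different last blocks satisfy $\|x-x'\|^2/4\ge48k>\rho^2$. This proves (G1).

For $x=x(r,s,+)$ and $x'=x(r,s',-)$, direct expansion gives
\[
\|x-x'\|^2/4=28k+2\agr(s,s').
\]
The midpoint of $x$ and $x'$ belongs to $\cX$. Hence the two balls meet if and only if $\agr(s,s')\le0.7k$. In (G3) we have $\agr(s,s')\le\agr(s,\theta)$, so the probability there is zero.

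If $w$ lies in both balls, the parallelogram law gives
\[
\|w-(x+x')/2\|^2\le\rho^2-28k=1.4k.
\]
Suppose that $w$ also lies in $B(r,s'',+)$ with $s''\ne s$. The same bound holds for the midpoint of $x(r,s'',+)$ and $x'$, so the two midpoints have squared distance at most $5.6k$. But that squared distance is at least $\|\gamma(s)-\gamma(s'')\|^2\ge12k$, a contradiction. A second negative ball is excluded in the same way. This proves (G2).

\textbf{The $L_\infty$ setting.} Put $t=\lceil60\log k\rceil$ and $L=\lceil k(3/2)^t\rceil$. We first find subsets $I_1,\dots,I_L\subseteq[k]$ of size $t$ such that
\begin{enumerate}
\item[(i)] every set of more than $0.7k$ coordinates contains some $I_l$;
\item[(ii)] every set of at most $0.6k$ coordinates contains $I_l$ for fewer than $k$ indices $l$.
\end{enumerate}
Choose them independently and uniformly. A set as in (i) contains $I_l$ with probability at least $(0.7-t/k)^t\ge(2/3)^t$, so it fails with probability at most $e^{-k}$. A set as in (ii) fails with probability at most
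\[
(L\cdot0.6^t)^k\le(2k\cdot0.9^t)^k\le e^{-k}.
\]
A union bound over the $2^k$ sets proves that a suitable choice exists.

The center $x(r,s,y)$ has four blocks.
\begin{itemize}
\item The first is $4a(s)-2\cdot\mathbf 1$ if $y=+1$, and zero otherwise.
\item The second is $4a(s)-2\cdot\mathbf 1$ if $y=-1$, and zero otherwise.
\item The third is three times the $(k+1)$-bit binary expansion of $r$.
\item The fourth has a coordinate for each $l\in[L]$ and $b\in\{\pm1\}^{I_l}$. Its value is $2y$ if $s|_{I_l}=b$, and zero otherwise.
\end{itemize}
Let $x_\bot=0$. The number of coordinates used is $5k+1+L2^t\le k^{68}$.

Two of these balls are disjoint exactly when their centers differ by at least $3$ in some coordinate. The third block gives (G1). The first two blocks make distinct balls with the same label disjoint. The balls $B(r,s,+)$ and $B(r,s',-)$ are disjoint exactly when some $I_l$ is contained in $\{j:s_j=s'_j\ne0\}$. Thus (i) gives (G2).

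In (G3), disjointness requires some $I_l$ on which $s$ agrees with $\theta$ and no coordinate is erased. By (ii), this has probability at most $k\cdot0.98^t\le1/4$.
\end{proof}

\subsection{Constructing the class}

Put $K=120k$. The \emph{nodes} of the binary tree are the finite sign strings. Let $\pi$ assign a coordinate in $[k]$ to every node. For a clue $s$, define a subtree $\cT_s$ as follows. It contains the root. If $u\in\cT_s$ and $b\in\{\pm1\}$, then the child $ub$ belongs to $\cT_s$ exactly when $s_{\pi(u)}\in\{0,b\}$.

\begin{lemma}[Distant clues share few nodes]
\label{lem:tree}
There is a labeling $\pi$ such that $|\cT_s\cap\cT_{s'}|\le K$ for all clues with $\agr(s,s')\le0.7k$.
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly, and fix $s,s'$. Consider a node of the intersection with label $j$. It has two children in the intersection if $s_j=s'_j=0$. It has one if exactly one of $s_j,s'_j$ is zero, or if $s_j=s'_j\ne0$. Otherwise it has none. The intersection is therefore a Galton--Watson tree with offspring in $\{0,1,2\}$ and mean
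\[
\frac{\agr(s,s')+\#\{j:s_j=0\}+\#\{j:s'_j=0\}}{k}\le0.8.
\]
Explore it breadth first, reading the offspring counts from an i.i.d.\ sequence. If it has more than $K$ nodes, the first $K$ counts sum to at least $K$. By Hoeffding's inequality this has probability at most $e^{-K/50}=e^{-2.4k}$. There are at most $9^k$ pairs of clues, and $9e^{-2.4}<1$.
\end{proof}

Fix such a $\pi$. Call $w\in\cX$ \emph{contested} if it lies in some $B(r,s,+)\cap B(r,s',-)$. By (G2), $w$ determines $r$, $s$ and $s'$. We call $r$ its \emph{index} and put $Z_w=\cT_s\cap\cT_{s'}$. This set contains the root, is closed under prefixes, and has at most $K$ nodes. In particular it contains no node of length $K$.

For $v=(v_1,\dots,v_m)$ with $v_r\in\{\pm1\}^K$, define $h_v$ as follows.
\begin{itemize}
\item If $w$ is contested, with data $(r,s,s')$, take the shortest prefix of $v_r$ outside $Z_w$. Set $h_v(w)=+1$ if that prefix lies in $\cT_s$, and $h_v(w)=-1$ otherwise.
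\item If $w$ is not contested, set $h_v(w)=+1$ if $w$ lies in some positive ball, and $h_v(w)=-1$ otherwise.
\end{itemize}
Let $\cH$ be the set of all $h_v$.

\begin{lemma}[Realizability]
\label{lem:realizable}
Let $\theta_1,\dots,\theta_m\in\{\pm1\}^k$. There is an $h\in\cH$ that equals $-1$ on $B_\bot$ and equals $y$ on $B(r,s,y)$ whenever the clue $s$ is obtained from $\theta_r$ by erasures.
\end{lemma}

\begin{proof}
The tree $\cT_{\theta_r}$ is a single path. Let $v_r$ be its node of length $K$. If $s$ is obtained from $\theta_r$ by erasures, then every prefix of $v_r$ lies in $\cT_s$.

Let $w\in B(r,s,y)$ be contested, and let $u$ be the shortest prefix of $v_r$ outside $Z_w$. If $y=+1$, then $u\in\cT_s$ gives $h_v(w)=+1$. If $y=-1$, let $s^+$ be the clue of the positive ball containing $w$. Since $u\in\cT_s$ and $u\notin\cT_{s^+}\cap\cT_s$, we have $u\notin\cT_{s^+}$, and so $h_v(w)=-1$. Points that are not contested have the required labels by the definition and (G1).
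\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

We use the following result at constant accuracy.

\begin{lemma}[\cite{bagging,hs}]
\label{lem:bagging}
For every class $\cH$ and every attack $U$, some learner uses at most $C(\VC(\cH)+1)$ examples and has expected robust risk at most $1/100$ on every $U$-realizable distribution.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
A shattered set contains only contested points. Suppose that $n\ge1$ of them have index $r$. The union of their sets $Z_w$ is a subtree with at most $nK$ nodes. Their labels are determined by the first prefix of $v_r$ outside this subtree, and there are at most $nK+1$ such prefixes. Thus $2^n\le nK+1$, which gives $n\le C\log k$. Sum over $r$ and apply Lemma \ref{lem:bagging}.
\end{proof}

Part (b) and Theorem \ref{thm:upper} use the standard fact that privacy implies generalization on average.

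\begin{lemma}
\label{lem:gen}
If $f$ is computed from $S\sim\cD^N$ by an $(\varepsilon,\delta)$-private algorithm, then for every attack $U$,
\[
\E\,\cR_U(f;\cD)\le e^\varepsilon\,\E\,\hat\cR_U(f;S)+\delta.
\]
\end{lemma}

\begin{proof}
Let $f^{(i)}$ be the output after the $i$-th example is replaced by an independent copy. The probability that $f^{(i)}$ makes a robust error on the original $i$-th example equals $\E\,\cR_U(f;\cD)$. By privacy, it is at most $e^\varepsilon$ times the corresponding probability for $f$, plus $\delta$. Average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Decreasing $\delta$ if necessary, assume $\delta\le\alpha/2$. Put
\[
\eta=\varepsilon/4,\qquad t=\Big\lceil\frac2\eta\log\frac{20NK}{\delta}\Big\rceil.
\]

\textbf{The learner.} We choose each $v_r$ independently, using only the training examples $(w,y)$ with $w$ contested of index $r$. For a node $u$ of length at most $K$, let $n(u)$ count those examples with $u\in Z_w$. If $u\notin Z_w$, all extensions $v_r$ of $u$ give $w$ the same label. Let $b(u)$ count the examples for which either $u\in Z_w$ or this common label differs from $y$. Every extension of $u$ makes at most $b(u)$ errors on the examples of index $r$.

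For a non-root node $u$, define the integer score
\[
q(u)=\min\{\,n(\mathrm{parent}(u)),\ 2t-b(u)\,\}.
\]
Give $u$ weight $e^{\eta q(u)}$ if $q(u)\ge1$, and weight zero otherwise. Give an extra symbol $\star$ weight $e^{\eta t/2}$. Sample in proportion to the weights. If a node is drawn, extend it to $v_r$ by a fixed rule. If $\star$ is drawn, use a fixed $v_r$.

\textbf{Privacy.} Replacing one example changes each score by at most one. Let $W,W'$ be the weight measures for two neighboring samples, and let $|W|,|W'|$ be their total masses. We have $W(u)\le e^\eta W'(u)$ unless the score of $u$ falls from one to zero. At most $2NK$ nodes have positive score, so the exceptional nodes have total weight at most
\[
2NKe^\eta\le\xi\,e^{\eta t/2},\qquad\text{where }\xi=\delta/6.
\]
The same holds with $W$ and $W'$ exchanged. Since $|W|\ge e^{\eta t/2}$, it follows that $|W'|\le(e^\eta+\xi)|W|$. Hence, for every event $E$,
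\[
\frac{W(E)}{|W|}\le e^\eta(e^\eta+\xi)\frac{W'(E)}{|W'|}+\xi\le e^{2\eta}\frac{W'(E)}{|W'|}+3\xi.
\]
A replacement affects at most two indices $r$. The learner is therefore $(4\eta,6\xi)=(\varepsilon,\delta)$-private.

\textbf{Accuracy.} Suppose that $h_{v^*}$ labels the sample. Every hypothesis is correct on the points that are not contested. Fix $r$. If fewer than $t$ examples have index $r$, they contribute fewer than $t$ errors.

Otherwise $n(\mathrm{root})\ge t$, while $n(v_r^*)=0$. Let $u$ be the first prefix of $v_r^*$ with $n(u)<t$. Then $b(u)=n(u)<t$, so $q(u)\ge t$. The symbol $\star$ is thus drawn with probability at most $e^{-\eta t/2}\le1/N$. Any node $u'$ that is drawn has $b(u')<2t$.

In both cases the expected number of errors of index $r$ is at most $2t+1\le3t$. By Lemma \ref{lem:gen}, the expected risk is at most $9mt/N+\delta$. This is at most $\alpha$ for the stated sample size.
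\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(c)}
\label{sec:lower}

\textbf{Step 1: the distribution.} Define $\varphi_0\in(0,\pi/2)$ by $\sin^2\varphi_0=0.98$. Let $\nu$ put mass $0.49$ at each of $\pm\varphi_0$ and spread the remaining mass $0.02$ uniformly between them. Draw $\varphi_{r,j}\sim\nu$ independently for $r\in[m]$ and $j\in[k]$, and put $\theta_{r,j}=\sign\varphi_{r,j}$.

Put $p=100\alpha$. Given $\varphi$, a \emph{record} $\omega$ equals $\bot$ with probability $1-p$. Otherwise it is a triple $(r,s,y)$ with $r$ and $y$ independent and uniform. Given $r$, the coordinates of $s$ are drawn independently, with
\[
s_j=\begin{cases}\theta_{r,j}&\text{with probability }\sin^2\varphi_{r,j},\\0&\text{with probability }\cos^2\varphi_{r,j}.\end{cases}
\]
A record with $s\in\cC$ produces the example $(x(r,s,y),y)$. Every other record produces $(x_\bot,-1)$. By Lemma \ref{lem:realizable}, the resulting distribution $\cD_\varphi$ is $U$-realizable.

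Given $\varphi$, each coordinate is erased with probability at least $0.02$. After averaging over $\varphi$, the erasures within a record are independent and have probability at most $1-0.98^2<0.04$. Hoeffding's inequality gives
\begin{equation}
\label{eq:clue}
\Prob[s\notin\cC]\le e^{-k/5000}.
\end{equation}

Fix a learner with expected robust risk at most $\alpha$. Let $f$ be its output on the examples produced by records $\omega_1,\dots,\omega_N$, which are i.i.d.\ given $\varphi$.

\textbf{Step 2: a robust classifier reveals $\theta$.} For each $r$, take the first clue $s^f$, in a fixed order, such that $f\equiv+1$ on $B(r,s^f,+)$. Replace its zeros by ones to obtain $\hat\theta_r\in\{\pm1\}^k$. If there is no such clue, put $\hat\theta_r=\mathbf 1$. The vector $\hat\theta_r$ depends only on $f$.

Given $f$ and $\varphi$, let $\kappa_r$ be the probability that a fresh record of index $r$ has $s\notin\cC$ or has $f\not\equiv y$ on $B(r,s,y)$. The accuracy of the learner and \eqref{eq:clue} give
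\[
\frac1m\sum_r\E\,\kappa_r\le\frac\alpha p+e^{-k/5000}\le\frac1{80}.
\]
By Markov's inequality, $\Prob[\kappa_r>1/4]$ is at most $0.05$ on average over $r$.

Suppose $\kappa_r\le1/4$. For each label $y$, a fresh $s'$ of index $r$ then satisfies $s'\in\cC$ and $f\equiv y$ on $B(r,s',y)$ with probability at least $1/2$. The case $y=+1$ shows that $s^f$ exists. The case $y=-1$ shows that, with probability at least $1/2$, $s'$ is a clue whose negative ball is disjoint from $B(r,s^f,+)$. By (G3), $\agr(s^f,\theta_r)>0.6k$, and so $\langle\hat\theta_r,\theta_r\rangle\ge0.2k$. The inner product is always at least $-k$. Therefore
\begin{equation}
\label{eq:corr}
\sum_r\E\langle\hat\theta_r,\theta_r\rangle\ge(0.95\cdot0.2-0.05)\,mk\ge\frac{mk}{10}.
\end{equation}

\textbf{Step 3: the fingerprinting identity.} For $0<|u|\le\varphi_0$ define
\[
\lambda(u)=100\,\varphi_0\,\nu\big((|u|,\varphi_0]\big),\qquad
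\psi(u,b)=\begin{cases}2\cot u,&b\ne0,\\-2\tan u,&b=0.\end{cases}
\]
Then $0\le\lambda\le80$ and $\lambda(\pm\varphi_0)=0$. The continuous part of $\nu$ has density $1/(100\varphi_0)$. For any continuously differentiable $g$, the symmetry of $\nu$ and Fubini's theorem give
\begin{equation}
\label{eq:parts}
\int\sign(u)\,g(u)\,d\nu(u)=\int_{-\varphi_0}^{\varphi_0}\nu\big((|u|,\varphi_0]\big)\,g'(u)\,du=\int\lambda(u)\,g'(u)\,d\nu(u).
\end{equation}

For $\omega=(r,s,y)$ put $Y_j=\lambda(\varphi_{r,j})\,\psi(\varphi_{r,j},s_j)$ and
\[
A(\omega,f)=\sum_{j=1}^k\hat\theta_{r,j}\,Y_j.
\]
Put $A(\bot,f)=0$.

Regard $g=\E[\hat\theta_{r,j}\mid\varphi]$ as a function of $u=\varphi_{r,j}$, with the other parameters fixed. It is a polynomial in $\mathbf 1[u>0]\sin^2u$, $\mathbf 1[u<0]\sin^2u$ and $\cos^2u$, so it is continuously differentiable. For $u\ne0$, the function $\psi(u,s_j)$ is the derivative of the log-probability of $s_j$. Writing $s_{i,j}$ for the $j$-th coordinate in record $i$, we get
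\[
g'(u)=\sum_{i=1}^N\E\big[\hat\theta_{r,j}\,\mathbf 1[\omega_i\text{ has index }r]\,\psi(u,s_{i,j})\ \big|\ \varphi\big].
\]
Apply \eqref{eq:parts}, average over the other parameters, and sum over $r$ and $j$. With \eqref{eq:corr}, this yields
\begin{equation}
\label{eq:complete}
\sum_{i=1}^N\E\,A(\omega_i,f)=\sum_r\E\langle\hat\theta_r,\theta_r\rangle\ge\frac{mk}{10}.
\end{equation}

Condition on $\varphi$ and on the index of a record. Each $\psi(\varphi_{r,j},s_j)$ has mean zero and variance $4$. So the $Y_j$ are independent and centered, with variance at most $\sigma^2$ for $\sigma=160$. If a classifier $f'$ is conditionally independent of the record, then
\begin{equation}
\label{eq:sound}
\E\,A(\omega,f')=0,\qquad\E\,A(\omega,f')^2\le\sigma^2k.
\end{equation}
For any classifier, $|A|\le V:=\sum_j|Y_j|$. The variable $V$ has mean at most $\sigma k$ and variance at most $\sigma^2k$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$,
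\begin{equation}
\label{eq:tail}
\E\,(V-2\sigma k)_+\le\sigma/4.
\end{equation}
No privacy assumption has been used so far.

\textbf{Step 4: privacy bounds each term.} Assume that the learner is $(\varepsilon,\delta)$-private. Condition on $\varphi$ and on the event that $\omega_i$ has index $r$. Let $f'$ be the output after the $i$-th example is replaced by $(x_\bot,-1)$. Write $A=A(\omega_i,f)$ and $A'=A(\omega_i,f')$. Then \eqref{eq:sound} applies to $A'$. For every $z>0$, privacy gives
\begin{align*}
\Prob[A>z]-\Prob[A'>z]&\le(e^\varepsilon-1)\,\Prob[A'>z]+\delta,\\
\Prob[A'<-z]-\Prob[A<-z]&\le(e^\varepsilon-1)\,\Prob[A'<-z]+\delta.
\end{align*}
Integrate their sum over $0<z<2\sigma k$. The left side becomes the difference between the means of $A$ and $A'$ after both are clipped to $[-2\sigma k,2\sigma k]$. By \eqref{eq:tail}, clipping changes each mean by at most $\sigma/4$. With \eqref{eq:sound}, we obtain
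\[
\E A\le\sigma\big((e^\varepsilon-1)\sqrt k+4\delta k+\tfrac12\big).
\]
A record differs from $\bot$ with probability $100\alpha$. Thus \eqref{eq:complete} gives
\[
\frac{mk}{10}\le100\,\alpha N\sigma\big((e^\varepsilon-1)\sqrt k+4\delta k+\tfrac12\big),
\]
which is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:mi}}

Use Steps 1--3 of Section \ref{sec:lower} with $\alpha=1/100$, so that $p=1$. The distribution $\cD_\varphi$ determines $\varphi$, through the probabilities of the clues with no zero or one zero. Assume $N\le mk/(10\sigma)$ and put $\tau=mk/(40N)$, so that $\tau\ge\sigma/4$.

The test rejects $(x_\bot,-1)$. Any other example determines its record $\omega$, and the test accepts it if $A(\omega,f)>\tau$.

For a fresh example, \eqref{eq:sound} and Chebyshev's inequality bound the acceptance probability by $\sigma^2k/\tau^2\le CN^2/(m^2k)$.

For a uniformly chosen training record, \eqref{eq:complete} and \eqref{eq:tail} give
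\[
4\tau\le\E A\le\tau+2\sigma k\,\Prob[A>\tau]+\sigma/4.
\]
Hence $\Prob[A>\tau]\ge m/(40\sigma N)$, and this quantity is at least $1/(4k)$. By \eqref{eq:clue}, discarding the records that produce $x_\bot$ loses at most half of it. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We use two standard facts.

\begin{lemma}[Subsampling; \cite{bnsv}]
\label{lem:sub}
Let $\mathcal A$ be $(1,\delta_0)$-private on $M$ examples, and let $N\ge2M$. Running $\mathcal A$ on $M$ examples drawn with replacement from a sample of size $N$ is $(\varepsilon',\delta')$-private, where $\varepsilon'=6M/N$ and $\delta'=4e^{\varepsilon'}M\delta_0/N$.
\end{lemma}

\begin{lemma}[Advanced composition; \cite{drv}]
\label{lem:comp}
For every $\delta''\in(0,1)$, an adaptive composition of $T$ algorithms, each $(\varepsilon',\delta')$-private, is private with parameters
\[
\Big(\varepsilon'\sqrt{2T\log(1/\delta'')}+T\varepsilon'(e^{\varepsilon'}-1),\ \ T\delta'+\delta''\Big).
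\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\Lambda=\Lambda(U)$, so that $11\Lambda\le T\le12\Lambda$. Let $\mathcal A$ attain $M=\SC(\cH;\alpha,1,\delta/\Lambda)$, and take $N=\lceil CM\sqrt{\Lambda\log(1/\delta)}/\varepsilon\rceil$.

\textbf{Privacy.} Fix $f_1,\dots,f_{t-1}$. The distribution $Q_{t,i}$ then depends only on the $i$-th example. Perturbing $M$ examples independently in this way and running $\mathcal A$ is therefore $(1,\delta/\Lambda)$-private. Lemma \ref{lem:sub} applies to each round. For large $C$ we have $T\delta'\le\delta/2$, and Lemma \ref{lem:comp} with $\delta''=\delta/2$ shows that the procedure is $(\varepsilon,\delta)$-private.

\textbf{Empirical robust risk.} Let $p_{t,i}=Q_{t,i}\{x':f_t(x')\ne y_i\}$. Almost surely, some $h\in\cH$ is robustly correct on all of $S$. Given $S$ and the earlier rounds, the input of $\mathcal A$ is thus an i.i.d.\ sample from a realizable distribution. It follows that
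\[
\E\,\frac1N\sum_{i=1}^Np_{t,i}\le\alpha\qquad\text{for every }t.
\]
The total unnormalized weight of $U(x_i)$ starts at no more than $e^\Lambda$, and round $t$ multiplies it by $1+p_{t,i}$. If the majority vote $f$ errs at some $x'\in U(x_i)$, the final weight of $x'$ is at least $2^{T/2}$. In that case
\[
\sum_{t=1}^Tp_{t,i}\ge\frac{T\log2}{2}-\Lambda\ge\frac T4.
\]
Averaging over $i$ gives $\E\,\hat\cR_U(f;S)\le4\alpha$.

\textbf{Generalization.} By Lemma \ref{lem:gen}, $\E\,\cR_U(f;\cD)\le4e\alpha+\delta\le12\alpha$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The conflict between robustness and privacy persists in distribution-free PAC learning, for all algorithms. Robustness can raise the private sample complexity of a total class exponentially. The worst-case multiplicative cost is the square root of the attack entropy, up to logarithms.

These are worst-case and information-theoretic statements. The class is built for the purpose, and we do not claim that the membership test or the training procedure is efficient. Two questions remain open. For $L_\infty$ attacks the price is polynomial in $d$, but our exponents do not match. We also do not know whether the gap between private and private robust sample complexity can be more than exponential.

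\end{document}
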